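# Provable Predictable Feature Analysis of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A compact model of an environment is useful only if the few quantities it keeps can be forecast without the many it discards. Predictable Feature Analysis (PFA) formalizes this as the search for uncorrelated features that predict themselves from their last $p$ values. Richthofer and Wiskott left open how well such features can be found when the best ones have a small error $\varepsilon$ per feature. We answer this for every order $p$.

One semidefinite program recovers most of every stably predictable sub-signal. The extracted features predict themselves with error $O(\sqrt\varepsilon\log(1/\varepsilon))$ from $O(\varepsilon^{-1/2})$ past values. These bounds depend neither on the input dimension nor on the number of features.

Keeping the original order is exponentially worse. We give an algorithm with error $O(1/\log(1/\varepsilon))$ when the predictable features form a fixed fraction of the input. For every $p\ge2$ we prove that improving this rate is NP-hard, even for well-conditioned signals and even if any number of features may be returned.

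## 1 Introduction

An agent that plans with high-dimensional sensory input has to reduce it to a smaller state. The reduced state should be closed: its own past should suffice to forecast it. PFA, introduced by Richthofer and Wiskott [1], makes this the criterion for selecting features. The resulting problem is not convex, because the selected features are both the targets and the regressors.

In [1] the problem is relaxed by letting the whole input serve as regressor. The Relaxation Gap Theorem of [1] asserts that nothing is lost if the best features have zero error, and the loss is said to grow continuously with that error. Bounding this growth is posed as an open problem. We show in section 2.1 that no such bound exists for that relaxation. The underlying question remains: if features with error $\varepsilon$ exist, what error can an efficient algorithm guarantee?

The answer depends on how much memory the final predictor may use. Suppose that $r$ features of an $n$-dimensional signal have order-$p$ error $\varepsilon$ per feature. Fix $p\ge2$ and a bound on the conditioning of their history.

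| Order of the final predictor | Features returned | Error per feature | Result |
|---|---|---|---|
| $\lceil\sqrt{p/\varepsilon}\rceil$ | at least $0.99r$ | $O(\sqrt\varepsilon\log(1/\varepsilon))$ | Corollary 1 |
| $p$ | at least $r$ | $O(\log(2n/r)/\log(1/\varepsilon))$ | Theorem 3(a) |
| $p$ | at least one | below $c/\log(1/\varepsilon)$ is NP-hard, with $n=7r$ | Theorem 3(b) |

The first bound does not involve $n$. This matters because PFA is normally run after a non-linear expansion. Both algorithms may return more than $r$ features, since they collect all sufficiently predictable sub-signals at once.

Several other methods extract predictable components. The relaxation of [1] is equivalent to the canonical analysis of Box and Tiao [3], and [2] extends it to control. ForeCA [4], graph-based PFA [5], Dynamical Components Analysis [6] and reduced-dimensional autoregression [8] optimize related objectives iteratively. Dong, Qin and Boyd [7] treat the self-prediction objective itself, exactly in one special case and otherwise heuristically. We know of no earlier polynomial-time guarantee for this objective with $p\ge2$ and unrestricted $r$. Hardness of general optimization over Grassmannians [9] does not settle this particular problem. The nearest structural result is Hastings' Cheeger inequality for almost invariant subspaces of unitary matrices [10, 11]. It loses a square root, whereas the non-unitary coefficient matrices of an autoregression force a logarithm.

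We borrow several ideas. The least-trace upper bound of a family of matrices comes from quantum state discrimination [12]. Threshold rounding is used as for dense subgraphs [13], and fitting a longer autoregression is familiar from improper learning [14]. The logarithmic rate parallels almost-satisfiable Horn formulas [15, 16], where the lower bound of [16] is derived from Unique Games. Ours needs only the PCP theorem. It uses mutually separated quantum expanders, as studied in [17], and packs many matrices into two in the spirit of [18].

## 2 Extracting self-predictable features

### 2.1 Recall PFA

Let $z(t)\in\mathbb R^n$ be the expanded and sphered input. It is weakly stationary with $\langle z\rangle=0$ and $\langle zz^T\rangle=I$. The average is an expectation or the mean over a cyclically continued training phase. Algorithms receive the lagged covariance matrices. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P^\perp=I-P$ for an orthogonal projection $P$.

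An *extraction matrix* is a matrix $A\in\mathbb R^{n\times r}$ with $A^TA=I$. Its features are $m=A^Tz$. Let $\zeta(t)$ stack $z(t-1),\dots,z(t-p)$, and put $\underline M=I_p\otimes M$. The history of the features is $\mu=\underline A^T\zeta$. PFA minimizes

$$\operatorname{err}_p(A)=\min_{B\in\mathbb R^{r\times pr}}\big\langle\|m(t)-B\mu(t)\|^2\big\rangle. \tag{1}$$

This error depends only on the range of $A$ and does not increase with $p$. Adding a column raises it by at most $1$. The covariances of $\zeta$ and $\mu$ are at most $pI$, because their $p$ diagonal blocks are identities.

The relaxation of [1] fits $z\approx W\zeta$ by least squares and keeps the $r$ directions of least residual variance. Its iterated variant also fits $\zeta(t+1)\approx V\zeta(t)$. It returns a minimizer $A_r^{(k)}$ of

$$\sum_{i=0}^k\big\langle\|A^T(z(t)-WV^i\zeta(t-i))\|^2\big\rangle. \tag{2}$$

Both can fail completely. Let $w$ be white noise. Let $y$ be an independent first-order autoregression with unit variance and coefficient $-\sqrt{1-\varepsilon}$. Take $p=r=1$ and

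$$z(t)=(w(t),w(t-1),\dots,w(t-d),y(t))^T.$$

The feature $y$ has error $\varepsilon$. The feature $w(t-d)$ has error $1$, but its residual in the relaxation is zero. For $d=1$ and $\varepsilon>0$ it is the unique relaxed optimum, up to sign.

For $d=1$ and $\varepsilon=0$ it is still a relaxed optimum, although the hypotheses of [1, Theorem 2] hold. The proof there infers an eigenvalue gap from the maximality of $r$, and this example has no such gap. For $d\ge1/\varepsilon$ the feature $w(t-d)$ minimizes (2) for every $k$, because $\sum_{h=1}^{k+1}(1-\varepsilon)^h<\min(k+1,d)$.

### 2.2 Modeling PFA as a covering problem

If $m$ obeys an exact recursion of order $p$, all its time shifts lie in one space of dimension at most $pr$. In contrast, $k+1$ shifts of white noise span $(k+1)r$ dimensions. We use a robust version of this count.

Let $\mathcal H$ be the span of the components of $z(0),\dots,z(k)$, with inner product $\langle fg\rangle$. Define isometries $Z_i:\mathbb R^n\to\mathcal H$ by $Z_ia=a^Tz(i)$. In coordinates, they are the block columns of a square root of the covariance of $(z(0),\dots,z(k))$.

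**Definition 1 (Spread).** *The spread of $A$ over $k$ steps is*

$$\sigma_k(A)=\min\Big\{\frac{\operatorname{Tr}Y}{k+1}\;:\;Y\succeq Z_iAA^TZ_i^T\ \text{ for } i=0,\dots,k\Big\}.$$

No predictor appears in this definition, and the constraints are linear in $AA^T$. For a parameter $0<\eta<1$ we can therefore pose the semidefinite program

$$\begin{aligned}\text{maximize}\quad&\eta\operatorname{Tr}X-\frac{\operatorname{Tr}Y}{k+1}\\ \text{subject to}\quad&0\preceq X\preceq I,\qquad Y\succeq Z_iXZ_i^T\quad(i=0,\dots,k).\end{aligned}\tag{3}$$

**Algorithm 1.** Solve (3). If $X=0$, return no features. Otherwise let $A_\tau$ consist of orthonormal eigenvectors of $X$ for the eigenvalues above $\tau$. Among the non-empty $A_\tau$ with $0<\tau<1/2$, return one with the least $\operatorname{err}_k$ per column.

The matrices in (3) have size at most $(k+1)n$, and there are at most $n$ candidates to compare.

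### 2.3 Keeping the prediction order

To stay at order $p$, we refit the relaxation repeatedly while distrusting regressors that are themselves hard to predict. For $N\succ0$ put

$$\mathcal E(N)=I-\langle z\zeta^T\rangle\big(\langle\zeta\zeta^T\rangle+\underline N\big)^{-1}\langle\zeta z^T\rangle.$$

This is the residual covariance when the past is observed through white noise of covariance $N$. Completing the square gives

$$\mathcal E(N)\preceq\big\langle(z-W\zeta)(z-W\zeta)^T\big\rangle+W\underline NW^T\quad\text{for all }W,\tag{4}$$

with equality for one $W$. Hence $0\preceq\mathcal E(N)\preceq I$, and $\mathcal E$ is monotone.

**Algorithm 2.** Given $p$, $r$, $0<\varepsilon<1$ and $K\ge1$, put $\kappa=1/(2pK^2)$ and iterate

$$R_0=\varepsilon I,\qquad R_{j+1}=\varepsilon I+\mathcal E(\kappa R_j).\tag{5}$$

Stop at the first $j$ with $R_{j+1}\preceq2R_j$, and set $R=R_j$. Let $\nu_1\le\dots\le\nu_n$ be its eigenvalues, with orthonormal eigenvectors $a_i$. Put $A_{[s]}=(a_1,\dots,a_s)$ and $s_0=\#\{i:\nu_i\le\sqrt\varepsilon\}$. Among $s\ge\max(r,s_0)$, return an $A_{[s]}$ with the least $\operatorname{err}_p$ per column.

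The $R_j$ increase and lie between $\varepsilon I$ and $2I$. Each step that does not stop at least doubles the determinant. So the iteration needs at most $1+n\log_2(2/\varepsilon)$ regressions.

We treat matrix decompositions and the semidefinite solver as exact. Lemma 2 also covers an inexact solver. The update (5) does not amplify relative rounding errors, since it is monotone and $\mathcal E(cN)\preceq c\,\mathcal E(N)$ for $c\ge1$.

## 3 Criteria for recoverable features

A predictor with enormous coefficients can exploit arbitrarily faint traces of a signal. The following criteria exclude this. They concern only the features to be recovered, and the rest of the input is arbitrary. Let $0<\varepsilon<1$ and $K\ge1$.

**Definition 2 (Bounded gain criterion).** *An extraction matrix with $r$ columns is $(p,\varepsilon,K)$-predictable if some $B$ with $\|B\|\le K$ has a residual $\xi=m-B\mu$ with $\langle\|\xi\|^2\rangle\le\varepsilon r$.*

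Let $F$ be the companion matrix of $B$ and $J=(I,0,\dots,0)$. Then

$$\mu(t+1)=F\mu(t)+J^T\xi(t),\qquad m(t)=J\mu(t+1).\tag{6}$$

**Definition 3 (Stability criterion).** *The extraction matrix is stably $(p,\varepsilon,K)$-predictable if $B$ can be chosen such that, in addition, $\|F^j\|\le K$ for all $j\ge0$.*

This allows undamped oscillations. No mixing or spectral gap is assumed.

**Theorem 1.** *Let $A$ have $r$ columns and let $k\ge1$.*

*(a) If $\operatorname{err}_p(A)\le\varepsilon r$ and $\langle\mu\mu^T\rangle\succeq\gamma I$ with $\gamma>0$, then $A$ is stably $(p,\varepsilon,\sqrt{p/\gamma})$-predictable.*

*(b) If $A$ is stably $(p,\varepsilon,K)$-predictable, then $\sigma_k(A)\le2K^2(p/k+k\varepsilon)\,r$.*

*(c) If $A$ is $(p,\varepsilon,K)$-predictable, then*

$$\sigma_k(A)\le2\Big(\frac pk+\frac{\ln(2+K^2)}{\ln(1/\varepsilon)}\Big)r.$$

*Proof.* (a) Take the least-squares $B$ and put $H=\langle\mu\mu^T\rangle$. Since $\xi(t)$ is uncorrelated with $\mu(t)$, (6) gives $FHF^T\preceq H$. Therefore $\gamma F^j(F^j)^T\preceq F^jH(F^j)^T\preceq H\preceq pI$. Also $\|B\|\le\|F\|$.

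(b) By (6),

$$m(i)=JF^i\mu(1)+\sum_{j=1}^iJF^{i-j}J^T\xi(j).$$

For $f\in\mathcal H$ we have $A^TZ_i^Tf=\langle f\,m(i)\rangle$. Cauchy–Schwarz gives, for all $i\le k$,

$$\|A^TZ_i^Tf\|^2\le2K^2\Big(\|\langle f\mu(1)\rangle\|^2+k\sum_{j=1}^k\|\langle f\xi(j)\rangle\|^2\Big).$$

The right side is a quadratic form $Y$ that does not depend on $i$. A form $f\mapsto\langle fg\rangle^2$ on $\mathcal H$ has trace at most $\langle g^2\rangle$. Thus $\operatorname{Tr}Y\le2K^2(pr+k^2\varepsilon r)$.

(c) Put $E_i=Z_iA$ and $G=\sum_iE_iE_i^T$. Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue above $1$. Then

$$\|E_i^Tf\|^2\le2\|\Pi f\|^2+2\|G^{1/2}\Pi^\perp f\|^2.$$

So $Y=2\min(G,1)$ is admissible, where the minimum is applied to eigenvalues.

The non-zero eigenvalues of $G$ are those of the covariance $C$ of $(m(0),\dots,m(k))$. Add independent white noise of variance $\varepsilon$ to $m$. The covariance becomes $C+\varepsilon I$, and the residual under $B$ has total variance at most $(2+K^2)\varepsilon r$. Replacing the values at times $p,\dots,k$ by these residuals is a linear map of determinant $1$. Hadamard's inequality and the inequality of means give

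$$\det(I+C/\varepsilon)\le(1+1/\varepsilon)^{pr}(2+K^2)^{(k+1)r}.$$

By concavity, $\min(g,1)\le\ln(1+g/\varepsilon)/\ln(1+1/\varepsilon)$ for $g\ge0$. Summing this over the eigenvalues of $C$ proves the claim. ∎

## 4 Dimension-Free Extraction Theorem

**Theorem 2.** *For every signal, every $k\ge1$ and every $0<\eta<1$, Algorithm 1 returns a matrix $\hat A$ with $s\ge0$ columns such that*

$$\operatorname{err}_k(\hat A)\le6\eta\big(2+\ln(1/\eta)\big)\,s.\tag{7}$$

*Moreover, every extraction matrix $A$ satisfies*

$$\|(I-\hat A\hat A^T)A\|_F^2\le\sigma_k(A)/\eta.\tag{8}$$

Inequality (7) says that the output predicts itself. Inequality (8) says that it nearly contains every sub-signal of small spread.

**Corollary 1.** *Let $0<\beta<1$, $k=\lceil\sqrt{p/\varepsilon}\rceil$ and $\eta=6K^2\sqrt{p\varepsilon}/\beta<1$. The output of Algorithm 1 captures at least a fraction $1-\beta$ of the variance of every stably $(p,\varepsilon,K)$-predictable sub-signal. If such a sub-signal has $r$ features, then*

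$$s\ge(1-\beta)r,\qquad\frac{\operatorname{err}_k(\hat A)}s\le\frac{36K^2}\beta\sqrt{p\varepsilon}\,\Big(2+\frac12\ln\frac1\varepsilon\Big).$$

Without stability, use Theorem 1(c) and $k=\lceil p\ln(1/\varepsilon)\rceil$. For fixed $K$ and $\beta$ the error is then $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$, still independently of $n$ and $r$.

The proof rests on two lemmas. The first uses that innovations at different times are orthogonal, so that together they can draw on the trace of $Y$ only once.

**Lemma 1.** *Every feasible pair $(X,Y)$ of (3) satisfies*

$$\int_0^1\operatorname{err}_k(A_\tau)\,d\tau\le3\big(1+\ln(1/\eta)\big)\frac{\operatorname{Tr}Y}{k+1}+3\eta\operatorname{Tr}X.$$

*Proof of Lemma 1.* Fix $\tau$, let $s(\tau)$ be the number of columns of $A_\tau$, and put $E_i=Z_iA_\tau$. Since $\tau A_\tau A_\tau^T\preceq X$,

$$E_iE_i^T\preceq I\qquad\text{and}\qquad E_iE_i^T\preceq Y/\tau.\tag{9}$$

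Let $\mathcal H_i$ be the sum of the ranges of $E_0,\dots,E_i$, with $\mathcal H_{-1}=0$. Let $Q_i$ project onto the orthogonal complement of $\mathcal H_{i-1}$ in $\mathcal H_i$. Then $\sum_iQ_i\preceq I$. Also, $\|Q_iE_i\|_F^2$ is the error of predicting the features from $i$ past values, so it is at least $\operatorname{err}_k(A_\tau)$.

Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projections of $Y$ for $(\tau,\infty)$, $(\eta\tau,\tau]$ and $[0,\eta\tau]$. By (9),

$$\|Q_i\Pi_1E_i\|_F^2\le\operatorname{Tr}(Q_i\Pi_1),\qquad\|Q_i\Pi_2E_i\|_F^2\le\operatorname{Tr}(Q_i\Pi_2Y)/\tau.$$

The matrix $\Pi_3E_i$ has $s(\tau)$ columns and, again by (9), operator norm at most $\sqrt\eta$. Hence $\|\Pi_3E_i\|_F^2\le\eta s(\tau)$.

Split $E_i$ into these three parts and sum over $i$. With $y$ running through the eigenvalues of $Y$,

$$(k+1)\operatorname{err}_k(A_\tau)\le3\sum_{y>\eta\tau}\min(1,y/\tau)+3(k+1)\eta s(\tau).$$

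Now integrate, using $\int_0^{y/\eta}\min(1,y/\tau)\,d\tau=y(1+\ln(1/\eta))$ and $\int_0^1s(\tau)\,d\tau=\operatorname{Tr}X$. ∎

**Lemma 2.** *Let $(X,Y)$ be feasible for (3) and within $\delta\ge0$ of the optimum. Let $Q$ be the spectral projection of $X$ for $[1/2,1]$. For every extraction matrix $A$ with $r$ columns and every $\theta>0$,*

$$\|Q^\perp A\|_F^2\le\frac{\sigma_k(A)}\eta+\theta r+\frac{2(1+\theta)\delta}{\theta\eta}.$$

*Proof of Lemma 2.* Put $P=AA^T$, let $Y_A$ attain $\sigma_k(A)$, and set $t=\theta/(2+2\theta)$. The matrix $X'=\min(X+tP,1)$ satisfies $0\preceq X'\preceq I$ and $X'\preceq X+tP$. So $(X',Y+tY_A)$ is feasible, and

$$\eta(\operatorname{Tr}X'-\operatorname{Tr}X)\le t\sigma_k(A)+\delta.$$

We have $P\preceq(1+\theta)QPQ+(1+1/\theta)Q^\perp$ and $I-X\succeq Q^\perp/2$. Since $t(1+1/\theta)=1/2$, it follows that

$$X+tP-I\preceq t(1+\theta)QPQ.$$

The positive eigenvalues of the left side therefore sum to at most $t(1+\theta)\operatorname{Tr}(QP)$. This sum is exactly the trace removed in passing from $X+tP$ to $X'$. Hence

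$$\operatorname{Tr}X'-\operatorname{Tr}X\ge t\big(r-(1+\theta)\operatorname{Tr}(QP)\big)\ge t\big(\|Q^\perp A\|_F^2-\theta r\big).$$

Combine the two estimates. ∎

*Proof of Theorem 2 and Corollary 1.* The pair $(0,0)$ is feasible, so the optimum has $\operatorname{Tr}Y/(k+1)\le\eta\operatorname{Tr}X$. By Lemma 1,

$$\int_0^{1/2}\operatorname{err}_k(A_\tau)\,d\tau\le3\eta\big(2+\ln(1/\eta)\big)\operatorname{Tr}X.$$

On the other hand, $\int_0^{1/2}s(\tau)\,d\tau\ge\frac12\operatorname{Tr}X$. If $X\ne0$, some non-empty candidate therefore satisfies (7). If $X=0$, then (7) is trivial.

In both cases the range of $\hat A$ contains the range of $Q$. Lemma 2 with $\delta=0$ and $\theta\to0$ gives (8).

With the parameters of the corollary, Theorem 1(b) gives $\sigma_k(A)\le6K^2\sqrt{p\varepsilon}\,r=\beta\eta r$. So $s\ge\|\hat A^TA\|_F^2\ge(1-\beta)r$. The error bound follows from (7) and $\eta\ge\sqrt\varepsilon$. ∎

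## 5 Sharp Relaxation Gap Theorem

We now require the final predictor to have the original order.

**Theorem 3.**

*(a) Let $\varepsilon\le1/64$, and let $A$ be $(p,\varepsilon,K)$-predictable with $r$ columns. Algorithm 2 returns $\hat A$ with $s\ge r$ columns such that $\|(I-\hat A\hat A^T)A\|_F^2\le4\sqrt\varepsilon\,r$ and*

$$\frac{\operatorname{err}_p(\hat A)}s\le\frac{2\ln(8ep^2K^2)\,\ln(2en/r)}{\ln(1/\varepsilon)}+4\sqrt\varepsilon.$$

*(b) For every $p\ge2$ there are $c,\gamma>0$ with the following property. Let $0<\varepsilon\le1/2$. Given the rational covariances of a signal whose sphered version has $\langle\zeta\zeta^T\rangle\succeq\gamma I$, it is NP-hard to distinguish these cases:*

- *Some $A$ with $r=n/7$ columns has $\operatorname{err}_p(A)\le\varepsilon r$.*
- *For all $s\ge1$, every $A$ with $s$ columns has $\operatorname{err}_p(A)\ge cs/\ln(1/\varepsilon)$.*

By Theorem 1(a), the features in the first case of (b) are stably predictable with $K=\sqrt{p/\gamma}$. Thus both algorithms apply to them. Fix $p\ge2$, a gain $K\ge\sqrt{p/\gamma}$, and an upper bound of at least $7$ on $n/r$. Unless P = NP, the best error that can be guaranteed in polynomial time at order $p$ is then

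$$\Theta\big(1/\log(1/\varepsilon)\big).$$

### 5.1 Attaining the logarithmic rate

**Lemma 3.** *Every $(p,\varepsilon,K)$-predictable $A$ with $r$ columns satisfies $\operatorname{Tr}(A^TRA)\le4\varepsilon r$.*

*Proof of Lemma 3.* Insert $W=AB\underline A^T$ into (4). This gives $\operatorname{Tr}(A^T\mathcal E(N)A)\le\varepsilon r+pK^2\operatorname{Tr}(A^TNA)$. So $t_j=\operatorname{Tr}(A^TR_jA)$ satisfies $t_0=\varepsilon r$ and $t_{j+1}\le2\varepsilon r+t_j/2$. ∎

**Lemma 4.** *Let $\Lambda=8p^2K^2$, $0<\tau\le1$ and $s_\tau=\#\{i:\nu_i\le\tau\}$. Then*

$$\operatorname{err}_p(A_{[s_\tau]})\le\sum_{\nu_i\le\tau}\min(1,\Lambda\nu_i/\tau).$$

*Proof of Lemma 4.* Let $W$ give equality in (4) for $N=\kappa R$. Put $w_i=W^Ta_i$ and $b_i=\langle(a_i^Tz-w_i^T\zeta)^2\rangle$. The stopping rule implies $\mathcal E(\kappa R)\preceq2R$, so

$$b_i+\kappa\,w_i^T\underline Rw_i\le2\nu_i.$$

Let $w_i'$ be the part of $w_i$ orthogonal to the range of $\underline{A_{[s_\tau]}}$. Then $\|w_i'\|^2\le w_i^T\underline Rw_i/\tau$. The predictor $(w_i-w_i')^T\zeta$ uses only the retained features. Its error is at most

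$$2b_i+2p\|w_i'\|^2\le\frac{2p}{\kappa\tau}\cdot2\nu_i=\frac{\Lambda\nu_i}\tau.$$

The zero predictor has error $1$. Use the better of the two for each feature. ∎

*Proof of Theorem 3(a).* Lemma 3 gives $\|(I-A_{[s]}A_{[s]}^T)A\|_F^2\le4\sqrt\varepsilon\,r$ for all $s\ge s_0$. In particular, $s_0\ge(1-4\sqrt\varepsilon)r\ge r/2$.

If $\tau\ge\max(\nu_i,\sqrt\varepsilon)$, then $s_\tau\ge\max(i,s_0)$. Also $\int_\nu^\infty\min(1,\Lambda\nu/\tau)\,d\tau/\tau=\ln(e\Lambda)$. Lemma 4 therefore yields

$$\int_{\sqrt\varepsilon}^1\frac{\operatorname{err}_p(A_{[s_\tau]})}{s_\tau}\frac{d\tau}\tau\le\sum_{i=1}^n\frac{\ln(e\Lambda)}{\max(i,s_0)}\le\ln(e\Lambda)\ln(2en/r).$$

The interval has measure $\frac12\ln(1/\varepsilon)$ under $d\tau/\tau$. So for some $\tau$ the error per feature is at most the first term of the claimed bound. If $s_\tau<r$, add the next $r-s_\tau\le4\sqrt\varepsilon\,r$ eigenvectors. This accounts for the second term. ∎

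### 5.2 Hardness of a better rate

The reduction uses chains of length $L$ that double a small deviation at each step. A choice made with amplitude $2^{-L}$ at one end is fully visible at the other. Keeping two choices open requires a second dimension, which has constant cost somewhere along the chain. This produces the gap between $4^{-L}$ and $1/L$.

In this subsection, $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants that depend only on $p$. We use three known results.

**(F1)** Consider 3-CNF formulas with three distinct variables per clause and five occurrences per variable. For some absolute $\delta'>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta'$ of the clauses [19]. We call the latter *far from satisfiable*.

**(F2)** For every $N$ one can construct in polynomial time a bounded-degree graph on $N$ vertices in which $\gtrsim\min(|S|,N-|S|)$ edges leave each vertex set $S$ [20].

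**(F3)** For primes $q$, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_q)$ with generators $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=g_1^T$ have a uniform spectral gap [21, Section 4.4]. Thus, in every unitary representation, the squared distance of a vector $x$ from the invariant vectors is $\lesssim\|g_1x-x\|^2+\|g_2x-x\|^2$.

**Definition 4 (Systems).** *A system is a list of $O(1)$ real or complex square matrices $T_j$ of norm $O(1)$, together with an orthogonal projection $\Pi$. For an orthogonal projection $P$ put*

$$\ell_P(T)=\|P^\perp TP\|_F,\qquad\operatorname{cost}(P)=\sum_j\ell_P(T_j)^2+\|\Pi P\|_F^2.$$

*Fix a formula as in (F1) and an integer $L\ge1$. A system encodes the formula if the following hold.*

- *If the formula is satisfiable, some $P$ whose rank is one seventh of the dimension has $\operatorname{cost}(P)\lesssim4^{-L}\operatorname{rank}P$.*
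- *If it is far from satisfiable, every $P$ has $\operatorname{rank}P\lesssim L\operatorname{cost}(P)$.*

**Lemma 5.**

*(a) The seminorm $\ell_P$ vanishes at $I$ and satisfies*

$$\ell_P(ST)\le\|S\|\ell_P(T)+\|T\|\ell_P(S),\qquad\ell_P(T^{-1})\le\|T^{-1}\|^2\ell_P(T).$$

*For unitary or self-adjoint $T$ we have $\|PT-TP\|_F^2=2\ell_P(T)^2$.*

*(b) Let $\mathcal A$ be a unital matrix algebra closed under adjoints. Suppose that every $P$ has squared Frobenius distance $\lesssim\operatorname{cost}(P)$ from $\mathcal A$. If $\operatorname{rank}P\lesssim L\operatorname{cost}(P)$ holds for the projections in $\mathcal A$, then it holds for all projections.*

*Proof of Lemma 5.* (a) For the product, insert $P+P^\perp$ between $S$ and $T$.

For the inverse, let $P'$ project onto the range of $TP$. From $P'=TPT^{-1}P'$ we get $\|P^\perp P'\|_F\le\|T^{-1}\|\ell_P(T)$. The ranks of $P$ and $P'$ agree, so $\|P'^\perp P\|_F=\|P^\perp P'\|_F$. Now use $P^\perp T^{-1}P=P^\perp T^{-1}P'^\perp P$.

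For unitary or self-adjoint $T$, the blocks $P^\perp TP$ and $PTP^\perp$ have equal Frobenius norms. This gives the last identity.

(b) The point $Y\in\mathcal A$ nearest to $P$ is self-adjoint. Its spectral projection $P'$ for $(1/2,\infty)$ lies in $\mathcal A$ and is at least as close to $Y$ as any other projection. Thus $\|P-P'\|_F^2\lesssim\operatorname{cost}(P)$. The square root of the cost is $O(1)$-Lipschitz, so $\operatorname{cost}(P')\lesssim\operatorname{cost}(P)$. Finally, $|\operatorname{rank}P-\operatorname{rank}P'|\le\|P-P'\|_F^2$. ∎

Call a matrix *derived* from a list if it arises from the list and $I$ in $O(1)$ steps. Each step is a linear combination with bounded real coefficients, a product, or an inversion with bounded result. By (a), every $T$ derived from the matrices of a system has $\ell_P(T)^2\lesssim\operatorname{cost}(P)$.

**The network.** Let the $N$ *nodes* be the clauses and variables of the formula. Each node takes a label in $\{1,\dots,7\}$. The labels of a clause name its seven satisfying assignments. For a variable, label $1$ means true and all others mean false.

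For each clause $v$ and variable $w$ in it, let $\pi_{vw}$ map a label of $v$ to the induced label $1$ or $2$ of $w$. A labeling $a$ satisfies this constraint if $\pi_{vw}(a(v))=a(w)$. If the formula is satisfiable, some labeling satisfies all constraints. If it is far from satisfiable, every labeling violates at least $\delta N$ of them, for an absolute $\delta>0$.

Create *sites* $u=(v,i)$ for all nodes $v$ and $0\le i\le L$, each carrying a copy of $\mathbb C^7$. Let $C$ project onto the vectors with coordinate sum zero, and let $T=I-C/2$. Draw the following arrows, each labeled by a matrix:

1. $(v,i)\to(v,i+1)$ with $T$, and $(v,i+1)\to(v,i)$ with $T^{-1}$.
2. A loop at $(v,0)$ with $D=\operatorname{diag}(1,\dots,7)$.
3. $(v,0)\to(w,0)$ with the map $e_a\mapsto e_{\pi_{vw}(a)}$, for each constraint.
4. $(v,L)\to(w,L)$ and back with $I$, for each edge of a graph on the nodes as in (F2).

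The cost of a family of projections $(P_u)$ is

$$\sum_{\text{arrows }u\xrightarrow{M}u'}\|P_{u'}^\perp MP_u\|_F^2+\sum_v\|CP_{(v,L)}\|_F^2.$$

**Lemma 6.** *If the formula is satisfiable, some family of rank-one projections has cost $O(4^{-L}N)$. If it is far from satisfiable, every family satisfies $\sum_u\operatorname{rank}P_u\lesssim L\cdot\operatorname{cost}$.*

*Proof of Lemma 6.* Given a satisfying labeling, let $P_{(v,i)}$ project onto $T^ie_{a(v)}$. Arrows of the first three kinds cost nothing. The lines at the sites $(v,L)$ make an angle $O(2^{-L})$ with $(1,\dots,1)$. So each of the remaining $O(N)$ terms is $O(4^{-L})$.

For the second claim, call a node *faulty* if its chain, its loop and its term $\|CP_{(v,L)}\|_F^2$ together cost at least $10^{-4}$. There are $O(\operatorname{cost})$ faulty nodes.

Consider a node that is not faulty. Suppose two adjacent sites of its chain had different ranks. The larger subspace would contain a unit vector whose image under $T^{\pm1}$ is orthogonal to the smaller one, at a cost of at least $1/4$. So the rank is constant along the chain. A rank of two or more at $(v,L)$ would give $\|CP_{(v,L)}\|_F^2\ge1$. Hence the common rank is $0$ or $1$, and we call the node *off* or *on* accordingly.

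If $v$ is on, let the unit vector $x$ span its line at $(v,0)$. Then $\|Dx-(x^*Dx)x\|<0.01$. Label $v$ by the integer $a$ nearest to $x^*Dx$. The coordinates of $x$ other than $x_a$ have joint norm below $0.02$. The constraint maps have norm at most $\sqrt7$, so a violated constraint between two on-nodes costs at least $(0.99-0.06)^2>1/2$. Label all other nodes arbitrarily.

Let $S$ be the set of nodes that are not off. There are two cases.

- At least $\delta N/10$ nodes are off. Then $\gtrsim|S|$ expander edges leave $S$. Each touches a faulty node or costs $1$.
- Fewer than $\delta N/10$ nodes are off. Each node is in at most five constraints, so at least $\delta N/2$ violated constraints avoid the off-nodes. Each touches a faulty node or costs at least $1/2$.

Degrees are bounded, so $|S|\lesssim\operatorname{cost}$ in both cases. The total rank is at most $7(L+1)|S|$. ∎

A general subspace may mix different sites. The next lemma removes this freedom while losing only a constant factor.

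**Lemma 7.** *In time polynomial in $N$ and $L$ one can construct a system on a complex space that encodes the formula. Its matrices are rational and have norm at most $7$.*

*Proof of Lemma 7.* Choose a prime $q\ge5$ of size $O(NL)$ and identify the sites with distinct elements of $\mathbb F_q$. Index $\mathbb C^{q+1}$ by the projective line, on which $g_1,g_2$ act as permutation matrices. The group acts doubly transitively. So the matrices commuting with it are spanned by $I$ and the projection $\Omega$ onto the constant vectors.

Let $D_u$ be diagonal, with the Legendre symbol of $x+u$ at $x\in\mathbb F_q$ and $0$ at $\infty$. The standard character sums give

$$\operatorname{Tr}D_u=0,\qquad\operatorname{Tr}D_u^2=q-1,\qquad\operatorname{Tr}(D_uD_{u'})=-1\quad(u\ne u').$$

Partition the arrows into a fixed number of classes, each with distinct tails and distinct heads. On $\bigoplus_u\mathbb C^7\otimes\mathbb C^{q+1}$ take the following matrices:

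- $I\otimes g_1$, $I\otimes g_2$ and $\bigoplus_uI\otimes D_u$;
- for each class, the matrix with block $M\otimes I$ in position $(u',u)$ for each of its arrows $u\xrightarrow{M}u'$.

Let $\Pi$ be $C\otimes I$ at the sites $(v,L)$ and zero elsewhere.

Let $\mathcal A$ be the algebra of matrices $\bigoplus_uY_u\otimes I$. For projections in $\mathcal A$, cost and rank are $q+1$ times those in the network. By Lemmas 5(b) and 6, it remains to bound the distance of an arbitrary $P$ from $\mathcal A$.

Cut $P$ into blocks of size $q+1$. For a block $X$ between sites $u$ and $u'$ put

$$\Delta(X)=\|g_1X-Xg_1\|_F^2+\|g_2X-Xg_2\|_F^2+\|D_uX-XD_{u'}\|_F^2.$$

By Lemma 5(a), these numbers sum to at most $2\operatorname{cost}(P)$. By (F3), applied to conjugation, $\|X-\alpha I-\beta\Omega\|_F^2\lesssim\Delta(X)$ for some $\alpha,\beta$. Consequently

$$\|\alpha(D_u-D_{u'})+\beta(D_u\Omega-\Omega D_{u'})\|_F^2\lesssim\Delta(X).$$

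The matrix multiplying $\beta$ has squared norm $2(q-1)/(q+1)$. If $u=u'$, this gives $|\beta|^2\lesssim\Delta(X)$, and so $\|X-\alpha I\|_F^2\lesssim\Delta(X)$.

If $u\ne u'$, the matrix multiplying $\alpha$ has squared norm $2q$. The two matrices have inner product $2q/(q+1)$, so the squared cosine of their angle is $q/(q^2-1)<1/4$. Thus $q|\alpha|^2+|\beta|^2\lesssim\Delta(X)$, and so $\|X\|_F^2\lesssim\Delta(X)$. Summing over the blocks finishes the proof. ∎

Let $(T_1,\dots,T_h;\Pi)$ be this system, acting on $\mathbb C^d$. Replace each $T_j$ by $T_j+8I$. This preserves the cost and ensures $\|T_j^{-1}\|\le1$. Let $E_{ab}$ be the matrix units of size $2h+1$, and put

$$(U_0,\dots,U_{2h})=(I,T_1,-T_1,\dots,T_h,-T_h),\qquad G=\sum_{a,b}E_{ab}\otimes U_b.$$

Since $\sum_bU_b=I$, we have $G^2=G$. From now on we regard $\mathbb C^{2h+1}\otimes\mathbb C^d$ as $\mathbb R^n$. Complex scalars become real matrices, and adjoints become transposes.

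**Lemma 8.** *The real system with matrices $\mathrm iI$, $G$ and all $E_{aa}\otimes I$, and with projection $\Pi'=I\otimes\Pi$, encodes the formula.*

*Proof of Lemma 8.* The blocks $E_{ab}\otimes U_b$ of $G$ are derived from this list. So are

$$E_{ab}\otimes I=(E_{ab}\otimes U_b)\big(E_{bb}\otimes U_b+(I-E_{bb})\otimes I\big)^{-1}.$$

Consider the group generated by $\mathrm iI$ and the signed permutations of the first factor. It has bounded order and consists of derived orthogonal matrices. By Lemma 5(a), averaging the conjugates of $P$ over this group moves $P$ by a squared distance $\lesssim\operatorname{cost}(P)$. The average lies in the commutant $\mathcal A=I\otimes\mathbb C^{d\times d}$.

For $P=I\otimes P_0$, cost and rank agree up to constants with those of $P_0$ in the previous system. The ratio of rank to dimension is unchanged. Apply Lemma 5(b). ∎

**Lemma 9.** *Let $p\ge2$. One can compute in polynomial time the rational covariances of a stationary signal $x(t)\in\mathbb R^n$ with the following properties. Its $p$-step history has covariance $\asymp I$. For every $A$ with orthonormal columns, the order-$p$ self-prediction error of $A^Tx$ is $\asymp\operatorname{cost}(AA^T)$ in the system of Lemma 8.*

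*Proof of Lemma 9.* All scalars below are rational points on the open upper half of the unit circle. Fix distinct $\lambda_1,\dots,\lambda_p$. Choose distinct $\omega_0,\dots,\omega_{2h}$ near $\lambda_1$, and $\lambda_2'\ne\lambda_2$ near $\lambda_2$. Put

$$M_1=\sum_a\omega_aE_{aa}\otimes I,\qquad M_2=\lambda_2(I-G)+\lambda_2'G,\qquad M_l=\lambda_lI\quad(l>2).$$

Let $\Gamma$ be the $p\times p$ block matrix with blocks $\Gamma_{lj}=M_l^{p-j}$. If each $M_l$ were $\lambda_lI$, this would be an invertible Vandermonde matrix. The block $S_l=(\Gamma^{-1})_{1l}$ would then be the scalar $\prod_{l'\ne l}(\lambda_l-\lambda_{l'})^{-1}$. Since $\|G\|=O(1)$, we can fix the scalars, depending only on $p$, such that $\Gamma^{-1}$ and all $S_l^{-1}$ have norm $O(1)$. We can also ensure that the $M_l$, as real matrices, have disjoint spectra.

*The coefficients.* The matrix $V=\Gamma^{-1}(\bigoplus_lM_l)\Gamma$ has companion form. Its first block column $(W_1,\dots,W_p)$ satisfies

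$$M_l^p=\sum_jM_l^{p-j}W_j\qquad\text{for all }l,\tag{10}$$

and its other blocks are $0$ or $I$. We claim that

$$\sum_j\ell_P(W_j)^2+\|\Pi'P\|_F^2\asymp\operatorname{cost}(P).\tag{11}$$

For the upper bound, the $M_l$ are derived from the system. Apply Lemma 5(a) to the formula for $V$, with the projection $I_p\otimes P$.

For the lower bound, we derive the system from the $W_j$. The $M_l$ are diagonalizable over $\mathbb C$ with fixed disjoint spectra. So there are fixed real polynomials $f_l$ with $f_l(M_l)=I$ and $f_l(M_{l'})=0$ for $l'\ne l$. The blocks $(1,p)$ and $(1,p-1)$ of $f_l(V)$ are $S_l$ and $S_lM_l$. Both are polynomials in the $W_j$, so $M_l$ is derived from the $W_j$. Next, $\mathrm iI$ and the $E_{aa}\otimes I$ are fixed real polynomials in $M_1$, by interpolation at the $\omega_a$ and their conjugates. Finally, $G=(M_2-\lambda_2I)/(\lambda_2'-\lambda_2)$. This proves (11).

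*The signal.* Each $M_l$ was defined as a sum $\sum_b\rho_bG_b$. Here $|\rho_b|=1$, and the $G_b$ are bounded, mutually annihilating idempotents with sum $I$. With independent standard Gaussian vectors $\xi_{lb}\in\mathbb R^n$ put

$$y_l(t)=\sum_b(\rho_b^tG_b)^T\xi_{lb},\qquad y=\sum_ly_l.$$

Each $y_l$ is stationary, satisfies $y_l(t+1)=M_l^Ty_l(t)$, and has covariance $\sum_bG_b^TG_b\asymp I$. The history of $y$ is $\Gamma^T$ applied to the stacked vectors $y_l(t-p)$. It therefore has covariance $\asymp I$. By (10), $y(t)=\sum_jW_j^Ty(t-j)$.

Let $x(t)=y(t)+\Pi'w(t)$, where $w$ is independent standard white noise. Its covariances are rational, and its history has covariance $\asymp I$. With coefficients $B_1,\dots,B_p$, the self-prediction error of $A^Tx$ is

$$\asymp\ \sum_j\|W_jA-AB_j^T\|_F^2+\|\Pi'A\|_F^2+\sum_j\|\Pi'AB_j^T\|_F^2.$$

For $P=AA^T$ this expression is at least the left side of (11). For the bounded choice $B_j^T=A^TW_jA$ it is at most a constant times that left side. ∎

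*Proof of Theorem 3(b).* Given a formula, construct $x$ by Lemmas 6–9. Its covariance is $\asymp I$. Sphering therefore preserves the available feature spaces and changes their errors by constant factors only. It also gives $\langle\zeta\zeta^T\rangle\succeq\gamma I$, with $\gamma$ depending only on $p$.

If the formula is satisfiable, some $n/7$ features have error $O(4^{-L})$ per feature. If it is far from satisfiable, every non-empty set of features has error $\gtrsim1/L$ per feature. Take the least $L\ge1$ that makes the first bound at most $\varepsilon$. Then $L\lesssim\ln(1/\varepsilon)$, and (F1) completes the proof. ∎

## 6 Future Work

Theorem 3 determines the dependence on $\varepsilon$ at the original order. We have not shown that its factors $\log(n/r)$ and $\log K$ are necessary. With longer memory, we do not know whether the exponent $1/2$ in Corollary 1 is optimal, or how few lags suffice for a polynomial rate.

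Our statements concern given covariances. The number of samples needed for the extracted features to generalize is a separate question. For planning, it would also be useful to extend Theorem 2 to predictors that receive a control signal, as in [2].

## A Appendix

### A.1 Notation overview

| Symbol | Meaning |
|---|---|
| $z,\ \zeta$ | sphered input and its $p$-step history |
| $m,\ \mu$ | features and their $p$-step history |
| $n,\ r,\ s$ | numbers of inputs, of features assumed to exist, and of features returned |
| $p,\ k$ | original and extended prediction order |
| $\varepsilon,\ K$ | error per feature and gain bound |
| $\underline M$ | $I_p\otimes M$ |
| $\sigma_k(A)$ | spread of $A$ over $k$ steps |
| $\ell_P(T)$ | Frobenius norm of $P^\perp TP$ |

### A.2 Iterated prediction with a longer memory

The choice of $k$ in (2) is left open in [1] and [2]. By section 2.1, no choice works in general if the features are refitted at order $p$. Refitting at order $k$ does give a guarantee. It yields exactly $r$ features, but it depends on the dimension.

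**Proposition 1.** *If some $A$ with $r$ columns is stably $(p,\varepsilon,K)$-predictable, then*

$$\frac{\operatorname{err}_k(A_r^{(k)})}r\le\frac{2pn}{(k+1)r}+8K^2(k+1)^2\varepsilon.$$

For fixed $p$, $K$ and $n/r$, the choice $k\approx\varepsilon^{-1/3}$ gives error $O(\varepsilon^{1/3})$.

*Proof.* Work in the span of the components of $z(-p),\dots,z(k)$. Let $P_j$ project onto the span of the components of $\zeta(j)$. The iterated prediction of $m(i)$ from $\zeta(0)$ is $P_0P_1\cdots P_i\,m(i)$.

Put $f_j=JF^{i+1-j}\mu(j)$ for $0\le j\le i+1$. Then $f_{i+1}=m(i)$ and $P_jf_j=f_j$. By (6), consecutive $f_j$ differ by at most $K\sqrt{\varepsilon r}$ in root mean square. Projections are contractions, so both $m(i)$ and its iterated prediction lie within $(i+1)K\sqrt{\varepsilon r}$ of $f_0$. Hence (2) is at most $4(k+1)^3K^2\varepsilon r$ at $A$, and therefore also at $A_r^{(k)}$.

Define $E_i$ and $Q_i$ for $A_r^{(k)}$ as in Lemma 1. Then

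$$(k+1)\operatorname{err}_k(A_r^{(k)})\le2\sum_i\|Q_iP_0\|_F^2+2\sum_i\|P_0^\perp E_i\|_F^2.$$

The first sum is at most $\operatorname{rank}P_0\le pn$. The second is at most the value of (2), because all iterated predictions lie in the range of $P_0$. ∎
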